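# Stochastic Coverage with Few Queries via Local Probability Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum coverage under a $k$-set packing constraint, when each set exists only with probability $p$ and must be queried before it is used. With one batch of $O(1/p)$ queries per vertex, the best known guarantee is a fraction of order $1/k$ of the omniscient optimum, and the best known impossibility bound is $1-1/e$. We prove that the ratio need not decay with $k$: one batch of $O_k(1/p)$ expected queries per vertex always achieves $0.35$. For balanced instances, we determine the best ratio that a bounded number of queries per vertex achieves for all $k$. It is
$$\rho^\star=1-\exp\Big(-\int_0^1\frac{1-e^{-h}}{h}\,dh\Big)\approx0.549,$$
and adaptive queries cannot improve it. Our algorithm generates the missing outcomes and runs an oracle on them. It then selects each set with the posterior probability that the oracle uses it, given a few nearby oracle decisions.

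## 1 Introduction

Many allocation systems must test an option before using it, and tests are expensive. A long line of work asks how much of the full-information optimum survives when only a few options per participant can be tested (Blum et al., 2015). For additive objectives on graphs, almost all of it survives. This work concerns coverage objectives, where the value of an option depends on what else is selected.

The established approach, due to Dughmi, Kalayci and Patel (2023), is to i) compute the probability that each option is optimal, ii) query options independently, and iii) discard conflicts. Under $k$ matroid constraints it gives the ratio $(1-1/e)/(k+1)$. They also show that $1-1/e$ cannot be beaten, even for coverage. This leaves open whether the ratio must vanish as $k$ grows. We settle that question for coverage under $k$-set packing constraints.

Our starting point is generative Thompson sampling (Zhang, Cai, Namkoong and Russo, 2025). That method completes a table of missing outcomes, applies an arbitrary oracle, and imitates the result. Its analysis pays for the entropy of the oracle's decisions, rather than that of the environment. We use both ideas. We condition on a low-entropy summary of the oracle's decisions, and imitate the oracle separately in each small neighborhood.

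We obtain three results. First, a constant ratio is achievable for every $k$, with the optimal dependence of the query budget on $p$. Second, on balanced instances a variant of the algorithm achieves $\rho^\star$. Finally, no algorithm beats $\rho^\star$ for all $k$, even with subexponentially many adaptive queries.

## 2 Problem formulation

**Stochastic coverage problem.** Let $(V,E)$ be a finite hypergraph whose edges have between $1$ and $k$ vertices. Parallel edges are allowed. A *matching* is a set of disjoint edges, and $r$ is the largest size of a matching. Each edge $e$ covers a subset $U_e$ of a finite set of *points* with nonnegative weights $w$. The value of a matching $T$ is $f(T)=w(\bigcup_{e\in T}U_e)$.

The set $Y\subseteq E$ of *realized* edges contains each edge independently with probability $p$. We identify $Y$ with its indicator vector. The algorithm chooses a query set $Q$ independently of $Y$, and then selects a matching in $Q\cap Y$.

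**Motivating example: Forming survey teams.** Vertices are workers, and an edge is a proposed team together with a route. The points are sites, and a site counts once however many teams visit it. Confirming that a proposal is workable takes an interview, and each worker can attend only a few.

**Oracle.** An *oracle* is any rule, possibly randomized, that maps $Y$ to a matching $M\subseteq Y$. It also assigns to some points $u$ an *owner* $o(u)\in M$ that covers $u$. We write
$$q_e=\mathbb P(e\in M),\qquad m=\sum_e q_e,\qquad \pi(u)=\mathbb P(u\text{ has an owner}).$$

**Approximation ratio.** Let $\mathrm{opt}(F)$ be the best value of a matching in $F$, and let $\mathrm{OPT}=\mathbb E[\mathrm{opt}(Y)]$. The ratio of $Q$ is $\mathbb E[\mathrm{opt}(Q\cap Y)]/\mathrm{OPT}$. We say $Q$ has *degree* $d$ if $\mathbb E|Q|\le dr$ and each vertex lies in at most $d$ queried edges in expectation. Any constant ratio requires degree $\Omega(1/p)$ (Dughmi et al., 2023, Example 3.1). We count queries and do not restrict computation.

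## 3 Local probability matching: General guarantee and approximation bounds

**Imitating an oracle via generation.** Suppose we generate a copy of $Y$ and run the oracle. Its matching has no conflicts, but only a $p$ fraction of it is realized in truth. We must therefore combine edges from many generated solutions. These edges may collide, and they may cover the same points. The next result controls both effects for any oracle.

**Proposition 1 (Pointwise imitation of an oracle).** *For all $k$ and $\varepsilon>0$ there is $c$ such that the following holds with $\gamma=0.432$. Suppose $w(U_e)\le1$ for all $e$. For every oracle there are a query set $Q$ and a random matching $\tilde M\subseteq Q\cap Y$ with*
$$\mathbb P(e\in Q)\le \frac{c\,q_e}{p},\qquad \mathbb P(e\in\tilde M)\le2q_e,\qquad \sum_u w(u)\big(\gamma\pi(u)-\mathbb P(\tilde M\text{ covers }u)\big)_+\le\varepsilon m .$$
*If $c$ may also depend on $p$, the same holds with $\gamma=\rho^\star$.*

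We call these the *basic* and *sharp* versions.

### 3.1 Ratio on arbitrary instances

**Theorem 1 (A ratio independent of $k$).** *For every $k$ there is $c_k$ such that every instance has a query set of degree $c_k/p$ and ratio at least $0.35$.*

By the $1-1/e$ impossibility bound, this ratio is optimal up to an absolute constant factor for every $k$.

### 3.2 Ratio on balanced instances

Let $f_{\max}=\max_e w(U_e)$. A family of instances is *balanced* if $rf_{\max}=O(\mathrm{OPT})$.

**Theorem 2 (Achieving $\rho^\star$).** *For all $k,p$ and $\varepsilon>0$ there is $d$ such that every instance has a query set of degree $d$ with*
$$\mathbb E[\mathrm{opt}(Q\cap Y)]\ge\rho^\star\,\mathrm{OPT}-\varepsilon rf_{\max}.$$

**Theorem 3 (Optimality of $\rho^\star$).** *For every $\varepsilon>0$ there are $k,p$ and $c>0$ with the following property. For all large $r$, there is an instance with $rf_{\max}\le1$ and $\mathrm{OPT}\ge1-\varepsilon$ on which every adaptive strategy making at most $e^{cr}$ queries has $\mathbb E[\mathrm{opt}(Q\cap Y)]\le\rho^\star+\varepsilon$.*

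**Interpreting the constant.** Several distant neighborhoods may be able to cover the same point. The oracle assigns the point to one of them. Each neighborhood sees only its own state, and covers the point with intensity equal to its posterior probability of being chosen. These intensities have the right total mean, but their sum fluctuates. The worst case is an oracle that follows a priority order over many rare states, and this gives $\rho^\star$.

**Relationship to related work.** Independent sampling keeps coverage well spread but produces many conflicts. Following a generated solution avoids conflicts but can make coverage highly correlated. Local conditioning limits that correlation while preserving feasibility. To our knowledge, Theorem 1 is the first $k$-independent ratio for this problem, and Theorem 3 is the first impossibility bound below $1-1/e$.

## 4 Implementing local probability matching

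We now describe the construction behind Proposition 1. Take $\varepsilon$ small with $1/\varepsilon$ an integer. Constants depend only on $(k,\varepsilon)$ in the basic version, and on $(k,\varepsilon,p)$ in the sharp version.

### 4.1 Step 1: Summarizing a generated solution

Generate a copy $\hat Y$ of $Y$, and let $(M,o)$ now denote the oracle's output on $\hat Y$. We reveal bits of $M$ in stages $g=1,\dots,1/\varepsilon$, using thresholds $1=\theta_1>\theta_2>\cdots$. Let $S^{(g)}$ contain all bits revealed and all auxiliary random choices made before stage $g$.

**Blocks.** At stage $g$ we make the following definitions. In each, the inequality must hold for at least one $h\le g$.

- An edge $e$ is *crucial* if $\mathbb P(e\in M\mid S^{(h)})\ge p\theta_h$.
- A pair $\{v,v'\}$ is *heavy* if $\mathbb P(\text{an edge of }M\text{ contains }v,v'\mid S^{(h)})\ge\theta_h$. The case $v=v'$ defines heavy vertices.
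- A vertex $v$ belongs to $V_g(u)$ if $\mathbb P(v\in o(u)\mid S^{(h)})\ge\theta_h$. Such a vertex is heavy.

A *block* is a nonempty set of at most $k$ heavy vertices that is connected by heavy pairs. The blocks *of* a non-crucial edge are the components of its heavy vertices. In the basic version, crucial edges have no blocks. In the sharp version, each crucial edge is an additional block, and is its own only block.

Let $\mathcal B$ be the set of blocks. Let $Z_b$ indicate that $b$ is a block of an edge of $M$, and let $X_u$ be the set of blocks meeting $V_g(u)$.

Counting gives the following bounds. A vertex lies in at most $gk/\theta_g$ heavy pairs and $g/(p\theta_g)$ crucial edges. We have $|V_g(u)|\le gk/\theta_g$ and $w\{u:v\in V_g(u)\}\le g/\theta_g$. In expectation, there are at most $gkm/\theta_g$ heavy vertices and $gm/(p\theta_g)$ crucial edges. Hence some constant $n=n_g\ge2k$ satisfies
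$$|X_u|\le n,\qquad w\{u:b\in X_u\}\le n,\qquad \mathbb E|\mathcal B|\le nm. \tag{1}$$

**Signals.** Set $J=\lceil n^6/\varepsilon^2\rceil$ and $\delta=\varepsilon^3/(2nJ)$. Start with $S_0=S^{(g)}$ and the empty graph $\Gamma_0$ on $\mathcal B$, with degree bound $\Delta_0=0$.

At step $j=0,1,\dots$, let $D_j(b)$ be the ball of radius $n$ around $b$ in $\Gamma_j$. The *signal* of $b$ is $\sigma_j(b)=Z_{D_j(b)}$. Apply Lemma 2 conditionally on $S_j$, with parameters $\delta$ and $\xi_j$. This reveals a few more bits, giving $S_{j+1}$. It also supplies a bounded-degree graph and a set of *bad* blocks.

Add to that graph all pairs within distance $2n$ in $\Gamma_j$. Call the result $\Gamma_{j+1}$, and let $\Delta_{j+1}$ be a constant bounding its degree. Call a set of blocks *scattered* if none is bad and no two are adjacent in $\Gamma_{j+1}$. Lemma 2 guarantees:

> **(I)** Given $S_{j+1}$, the signals $\sigma_j$ of any scattered set of at most $n$ blocks are $\xi_j$-independent.

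Here $\xi$-independent means within total variation distance $\xi$ of the product of the marginals. The stage ends after step $j$, for an independent uniform $j\in\{1,\dots,J\}$.

**Order of constants.** Given $\Delta_j$, a signal has at most $N_j=(\Delta_j+1)^n$ bits. Put $\eta_j=\varepsilon2^{-N_j}/n$. Choose $\xi_j$ sufficiently small in terms of $k,\varepsilon,n,\eta_j$, which determines $\Delta_{j+1}$. After doing this for all $j\le J$, choose $\theta_{g+1}$ sufficiently small in terms of all earlier constants.

### 4.2 Step 2: Querying and selecting edges

Choose $g$ uniformly and independently, and stop after stage $g$. Let $j$ be the last step of that stage. Write $S=(g,S^{(g+1)})$ and $\mathbb P_S=\mathbb P(\cdot\mid S)$, and abbreviate
$$\theta=\theta_{g+1},\qquad\eta=\eta_j,\qquad\xi=\xi_j,\qquad\Delta=\Delta_{j+1}.$$
The words crucial, heavy and block refer to stage $g$.

An edge is *stable* if neither its crucial status nor the heaviness of any of its vertices or pairs changes at stage $g+1$. It is *light* if it is stable and non-crucial. A light edge has $\mathbb P_S(e\in M)<p\theta$.

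A *label* $\alpha=(b,s)$ specifies a possible value $s$ of $\sigma_j(b)$. Put
$$\mu_\alpha=\mathbb P_S(\sigma_j(b)=s),\qquad a_\alpha=\mathbf 1\{\sigma_j(b)=s\}/\mu_\alpha.$$
A *labelled edge* $\mathbf e$ is an edge $e$ with a label for each of its blocks. In the basic version, $e$ must be non-crucial. Let $q_{\mathbf e}$ be the $\mathbb P_S$-probability that $e\in M$ and these labels occur. Let $q_{\mathbf e}(u)$ be the probability that, in addition, $o(u)=e$. Write $a_{\mathbf e}=\prod_{\alpha\in\mathbf e}a_\alpha$.

Call $\mathbf e$ *usable* if $e$ is stable, its blocks are scattered, and all its labels have $\mu_\alpha\ge\eta$. For light $e$, sum over its usable labellings to define
$$x_e=\sum_{\mathbf e}q_{\mathbf e}a_{\mathbf e}\le\eta^{-k}\,\mathbb P_S(e\in M). \tag{2}$$
When the observed labelling is usable, (I) shows that $x_e$ approximates the posterior probability of $e\in M$ given the signals of its blocks.

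**Algorithm 1: Local probability matching**

1. Sample the summary $S$.
2. Query every crucial edge. Query each light edge independently with probability $\mathbb P_S(e\in M)/(p\theta)$.
3. Regenerate $M$ given $S$ and the answers on crucial edges, using the coupling of Lemma 1.
4. Keep the realized crucial edges of $M$.
5. Add realized light edges by rounding the weights (2), as detailed in Appendix A.3.

## 5 Related work

**Stochastic matching and packing.** Blum et al. (2015) introduced the problem for matchings and $k$-set packing with the cardinality objective. Querying optimal solutions of simulated realizations, and separating crucial edges from the rest, appear in Behnezhad et al. (2019). Ratios of $1-\varepsilon$ for additive objectives on graphs are due to Behnezhad et al. (2020). Better degrees were obtained by Azarmehr et al. (2025), Behnezhad (2026), and arXiv:2612.26918. Maehara and Yamaguchi (2019) give adaptive strategies for submodular objectives. The closest work is Dughmi et al. (2023), whose model we use.

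**Information-theoretic tools.** Lemma 1 is a special case of Marton's (1996) transportation inequality. We prove it by the Cauchy–Schwarz and chain rule argument also used by Zhang et al. (2025). Lemma 2 adapts the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our nested stages resemble strong regularity (Alon et al., 2000).

**Rounding and coverage.** Lemma 3 is in the tradition of Kahn (1996), and adapts a martingale of Blikstad et al. (2024). Lemma 4 starts from Border's (1991) inequalities. The weight reduction uses shifting as in Gupta and Peng (2013). Our hard instance builds on independent partitions of a universe, in the spirit of Feige (1998).

## 6 Discussion

The price of few queries for coverage under set packing is an absolute constant, and we have identified it for balanced instances. Open directions include i) general monotone submodular objectives and general matroids, ii) the exact ratio for a fixed $k$, and iii) the exact ratio without balance, which lies between $0.35$ and $\rho^\star$.

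**Limitations.** The algorithm needs exact posteriors, and we do not claim a polynomial-time implementation. The constant $c_k$ comes from a regularity argument and is enormous. The degree in Theorem 2 is independent of the instance size, but we do not show that it is linear in $1/p$.

## A Theory

### A.1 Notation

- $I(\cdot\,;\cdot)$ is mutual information and $\mathrm{kl}$ is Bernoulli relative entropy, both in nats.
- $\mathbb E_S$ is expectation given $S$, and $\pi_S(u)=\mathbb P_S(u\text{ has an owner})$.
- Under the hypothesis of Proposition 1, $\sum_uw(u)\pi(u)\le m$.

### A.2 Four general lemmas

#### A.2.1 Lemma 1: A short summary can be fixed in advance

**Lemma 1.** *Let $\hat Y\sim\mathrm{Ber}(p)^E$, a set $M\subseteq\hat Y$, and a discrete variable $S$ be jointly distributed. There is a coupled $Y\sim\mathrm{Ber}(p)^E$, independent of $S$, with $\mathbb E|M\setminus Y|\le\sqrt{2m\,I(S;\hat Y)}$, where $m=\mathbb E|M|$.*

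*Proof.* Order the edges and let $t_e=\mathbb P(\hat Y_e=1\mid S,\hat Y_{<e})$. Obtain $Y_e$ from $\hat Y_e$ using fresh randomness. If $t_e>p$, change a one to zero with probability $1-p/t_e$. If $t_e<p$, change a zero to one with probability $(p-t_e)/(1-t_e)$. Then $Y_e$ is $\mathrm{Ber}(p)$ given $(S,\hat Y_{<e},Y_{<e})$, which gives the required law. Moreover,
$$\mathbb E|M\setminus Y|=\mathbb E\sum_{e\in M}\Big(1-\frac p{t_e}\Big)_+\overset{(a)}\le\sqrt{m\,\mathbb E\sum_e\frac{(t_e-p)_+^2}{t_e}}\overset{(b)}\le\sqrt{2m\,\mathbb E\sum_e\mathrm{kl}(t_e,p)}\overset{(c)}=\sqrt{2m\,I(S;\hat Y)}.$$
Step (a) is Cauchy–Schwarz with $M\subseteq\hat Y$. Step (b) uses $\mathrm{kl}(t,p)=\int_p^t\frac{t-s}{s(1-s)}ds\ge\frac{(t-p)^2}{2t}$ for $t\ge p$. Step (c) is the chain rule. ∎

#### A.2.2 Lemma 2: Revealing a few bits makes dependence local

**Lemma 2.** *For all $n,N\ge1$ and $\delta,\xi\in(0,1)$ there is $\Delta$ with the following property. Let $(Z_b)_{b\in\mathcal B}$ be random bits. Let the sets $D(b)\subseteq\mathcal B$ have size at most $N$, with $b'\in D(b)$ if and only if $b\in D(b')$.*

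*There is an independently drawn $P\subseteq\mathcal B$ with $\mathbb E|P|\le\delta|\mathcal B|$ such that $(P,Z_P)$ determines a graph on $\mathcal B$ of degree at most $\Delta$ and a bad set of expected size at most $\xi|\mathcal B|$. Given $(P,Z_P)$, the variables $Z_{D(b)}$ are $\xi$-independent for any set of at most $n$ pairwise non-adjacent indices outside the bad set.*

*Proof.* Put $\chi=\xi/n$, $T=\lceil2N/(\xi\chi^2)\rceil$ and $\beta=\delta/T$. A $\beta$-sample contains each index independently with probability $\beta$. Let $P$ be the union of $t$ independent $\beta$-samples, with $t$ uniform in $\{0,\dots,T-1\}$.

Let $\iota_b$ be $I(Z_{D(b)};Z_{P'})$ under the conditional law given $(P,Z_P)$, averaged over a fresh $\beta$-sample $P'$. The chain rule gives $\mathbb E\iota_b\le N/T$. Declare $b$ bad if $\iota_b>\chi^2$, which has probability at most $\xi/2$.

For any other $b$, consider the sets $F$ of size at most $nN$ for which $(Z_{D(b)},Z_F)$ is not $\chi$-independent. By Pinsker's inequality, each has mutual information above $2\chi^2$. If $\lceil\beta^{-nN}\rceil$ of them were disjoint, $P'$ would contain one with probability at least $1-1/e$. This contradicts $\iota_b\le\chi^2$. So the union $K(b)$ of a maximal disjoint subfamily meets all these sets, and has size at most $\Delta'=nN\lceil\beta^{-nN}\rceil$.

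Draw an arc from $b$ to $b'$ if $D(b')$ meets $K(b)$. Out-degrees are at most $N\Delta'$. Also declare bad the indices of in-degree above $2N\Delta'/\xi$, of which there are at most $\xi|\mathcal B|/2$. The arcs among the remaining indices give a graph of bounded degree.

If $b_1,\dots,b_i$ are pairwise non-adjacent and not bad, with $i\le n$, then $D(b_2)\cup\dots\cup D(b_i)$ avoids $K(b_1)$. Thus $Z_{D(b_1)}$ is $\chi$-independent of the other signals taken together. Induction and the triangle inequality finish the proof. ∎

#### A.2.3 Lemma 3: Rounding that preserves coverage

**Lemma 3.** *For all $k$ and $\varepsilon\in(0,1)$ there is $\tau>0$ with the following property. Consider a hypergraph whose edges have between $1$ and $k$ nodes and weights $0\le x_e\le\tau$. Suppose the total weight is at most $1-\varepsilon$ at each node and at most $\tau$ at each pair of nodes. Suppose edges are available independently, with probabilities at least $(2/\varepsilon)^kx_e$. Then there is a random matching $N$ of available edges such that, for every edge $e$ and edge set $F$,*
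$$\mathbb P(e\in N)\le(1+\varepsilon)x_e,\qquad \mathbb P(N\cap F\ne\emptyset)\ge(1-\varepsilon)(1-e^{-x(F)}).$$

*Proof.* Put $R=2/\varepsilon$. Start with $y_b=1$ for every node and process the edges in order. Select $e$ with probability $P_e=x_e\prod_{b\in e}y_b$ if all these $y_b$ are at most $R$, and set $P_e=0$ otherwise. This can be done by thinning the availability of $e$.

If $e$ is selected, set $y_b=0$ for $b\in e$. Otherwise divide these $y_b$ by $1-P_e$. For small $\tau$ we always have $y_b\le2R$. Below, $o(1)$ refers to $\tau\to0$, uniformly over hypergraphs.

*Joint probabilities.* For fixed $i$ and disjoint edges $e_1,\dots,e_i$, we claim that
$$\mathbb P(e_1,\dots,e_i\in N)=(1+o(1))\,x_{e_1}\cdots x_{e_i}. \tag{3}$$
The left side equals $\mathbb E^*\prod_lP_{e_l}$, where $\mathbb E^*$ refers to the process that is forced to select each $e_l$.

Take boundedly many distinct nodes, and read each $y_b$ at a fixed time, before its forced step if it has one. The product of the readings has $\mathbb E^*$-mean $1+o(1)$. Indeed, an unforced edge containing $s\ge1$ unread nodes multiplies the conditional mean by $(1-P_e)^{1-s}$. The edges with $s\ge2$ have total weight $O(\tau)$.

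It remains to show that a node $b\in\bigcup_le_l$ reaches $y_b>R$ with probability $o(1)$. While $y_b>0$, an unselected edge $e\ni b$ reduces $1/y_b$ by at most $x_e\prod_{b'\in e\setminus b}y_{b'}$. So the sum of these terms over $e\ni b$ would have to exceed $1-\varepsilon/2$.

Edges containing another node of $\bigcup_le_l$ contribute $O(\tau)$ to this sum. Let $\ell\le1-\varepsilon$ be the weight of the remaining edges. Their contribution has mean $\ell+o(1)$. Its second moment is $\ell^2+o(1)$, because pairs sharing a second node have total product weight at most $k\tau$. Chebyshev's inequality now gives (3).

*Coverage.* Let $W=x(F)>0$, $W_0=\ln(2/\varepsilon)$ and $t_0=\min(1,W_0/W)$. For $t\le t_0$, put $\varphi(t)=\mathbb E(1-t)^{|N\cap F|}$. Writing $F_e$ for the edges of $F$ disjoint from $e$, we have
$$-\varphi'(t)=\sum_{e\in F}\mathbb E\big[\mathbf 1\{e\in N\}(1-t)^{|N\cap F_e|}\big].$$
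Compare the $e$th term, divided by $x_e$, with $\mathbb E(1-t)^{|N\cap F_e|}\ge\varphi(t)$. By (3) and the Bonferroni inequalities, both are within $o(1)e^{W_0}+2W_0^i/i!$ of
$$\sum_{T\subseteq F_e\text{ a matching},\ |T|<i}\ \prod_{e'\in T}(-tx_{e'}).$$
Choose $i$ large and then $\tau$ small, so that they differ by at most $\varepsilon/2$. Then $-\varphi'\ge W(\varphi-\varepsilon/2)$, and therefore
$$\mathbb P(N\cap F\ne\emptyset)\ge1-\varphi(t_0)\ge(1-\varepsilon/2)(1-e^{-t_0W})\ge(1-\varepsilon)(1-e^{-W}).\qquad∎$$

#### A.2.4 Lemma 4: Independent posteriors of disjoint events

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_L$ be finite-valued and $\xi$-independent. Let $A_1,\dots,A_L$ be disjoint events of total probability $\pi$, and let $H_\ell=\mathbb P(A_\ell\mid\sigma_\ell)$. Then*
$$\mathbb E\,e^{-\sum_\ell H_\ell}\le1-\rho^\star\pi+2\xi.$$

*Proof.* Couple $\sigma$ with independent signals $\sigma'$ having the same marginals, so that $\mathbb P(\sigma\ne\sigma')\le\xi$. Pass to $\sigma'$ and the events $A_\ell\cap\{\sigma=\sigma'\}$. This only decreases the posterior functions, and reduces $\pi$ by at most $\xi$. It therefore suffices to treat $\xi=0$.

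Call the events $\{\sigma_\ell=s\}$ atoms, and put $z_{\ell,s}=\mathbb P(A_\ell,\sigma_\ell=s)$. Disjointness gives $z(F)\le\mathbb P(\text{an atom of }F\text{ occurs})$ for every set $F$ of atoms. With $z\ge0$, these inequalities define a polymatroid.

The function $\mathbb Ee^{-\sum H_\ell}+\rho^\star\pi$ is convex in $z$, so we may assume $z$ is a vertex. By Edmonds (1970), a vertex is given by an ordered list of atoms. Each listed atom receives the probability that it is the first in the list to occur, and unlisted atoms receive zero.

Sweep continuously through the probability mass of the listed atoms. Let $F_\ell$ be the unswept mass of $\sigma_\ell$, and let $h=\prod_\ell F_\ell$. Then $h$ falls from $1$ to $1-\pi$. Let $G_\ell$ be $\mathbb Ee^{-H_\ell}$ with $H_\ell$ replaced by zero on the unswept mass.

While an atom of $\sigma_\ell$ is swept, write $F=F_\ell$. The posterior on this atom is $H=h/F$, and earlier atoms of $\sigma_\ell$ have posteriors at least $H$. Hence
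$$\frac{d\ln G_\ell}{d\ln h}=\frac{F(1-e^{-H})}{G_\ell}\ge\frac{F(1-e^{-H})}{F+(1-F)e^{-H}}\ge1-e^{-FH}=1-e^{-h}.$$
The last inequality rearranges to $e^{FH}-1\le F(e^H-1)$, which holds by convexity.

With $\phi(h)=(1-e^{-h})/h$, integration gives
$$\mathbb Ee^{-\sum H_\ell}\le\exp\Big(-\int_{1-\pi}^1\phi(h)\,dh\Big).$$
The right side is convex in $\pi$, since $\phi^2+\phi'=e^{-h}(e^{-h}-1+h)/h^2\ge0$. It equals $1$ at $\pi=0$ and $1-\rho^\star$ at $\pi=1$. ∎

### A.3 Proof of Proposition 1

Here $O(\cdot)$ hides factors depending only on $k$. We prove the proposition with error $O(\varepsilon m)$, which suffices after rescaling $\varepsilon$.

**Coupling and queries.** By (1), each stage reveals at most $2J\delta nm=\varepsilon^3m$ bits in expectation. All other randomness in $S$ is fresh, so $I(S;\hat Y)\le\varepsilon^2m$.

Take $Y$ from Lemma 1 and redraw its non-crucial coordinates independently. Given $S$, it still has law $\mathrm{Ber}(p)^E$, so it is independent of $Q$. In expectation, at most $\sqrt2\,\varepsilon m$ crucial edges of $M$ are unrealized. Each covers weight at most one, so we may count them as realized from now on.

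Markov's inequality bounds the probability that $e$ is crucial by $\sum_hq_e/(p\theta_h)$. Together with the sampling rule for light edges, this gives $\mathbb P(e\in Q)\le cq_e/p$.

**An averaging estimate.** Fix $S$. Consider a sum $L=\sum_Ac_A\prod_{\alpha\in A}a_\alpha$ with nonnegative coefficients of total $W\le1$. Suppose each $A$ labels a scattered set of at most $k$ blocks, with all $\mu_\alpha\ge\eta$. Suppose also that the terms involving any one block have total coefficient at most $\theta$. Then
$$|\mathbb E_SL-W|\le\zeta W,\qquad\mathbb E_S(L-W)^2\le\zeta W,\qquad\text{where }\zeta=\eta^{-2k}\big(3\xi+k(\Delta+1)\theta\big). \tag{4}$$

To see this, note that by (I) a product over at most $2k$ scattered blocks has mean within $\xi\eta^{-2k}$ of one. For fixed $A$, the terms with a block equal or adjacent to a block of $A$ have total coefficient at most $k(\Delta+1)\theta$. Expanding the square proves (4). By the order of constants, $\zeta$ is as small as we wish in terms of $k,\varepsilon,n,\eta$.

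**Rounding.** Take as nodes the non-heavy vertices and the blocks of non-crucial edges of $M$. These are disjoint vertex sets. Every light edge with $x_e>0$ is a union of nodes, because the label of $b$ records $Z_b$.

By stability and (2), the total weight on any single light edge, any pair of nodes, or any non-heavy vertex is at most $\eta^{-k}\theta$. The weight at a block with label $\alpha$ is $L/\mu_\alpha$, for a sum $L$ as in (4) with $W\le\mu_\alpha$.

Call a node *spoiled* if it is a block of weight above $1+\varepsilon$, or a non-heavy vertex used by $M$. By (4), a given label occurs and is spoiled with probability at most $\zeta/(\varepsilon\eta)^2$. A non-heavy vertex of a light edge is spoiled with probability below $\theta$.

Delete light edges with a spoiled node, and multiply the other weights by $1-2\varepsilon$. Given $(S,M,o)$, light edges lie in $Q\cap Y$ independently, with probabilities $\mathbb P_S(e\in M)/\theta$. Lemma 3 therefore applies.

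Let $\tilde M$ be its output together with the crucial edges of $M$. This is a matching. For light $e$, (I) gives $\mathbb E_Sx_e\le(1+\zeta)\mathbb P_S(e\in M)$. Hence $\mathbb P(e\in\tilde M)\le2q_e$ for all $e$.

**Coverage intensity.** For a point $u$, define
$$\Lambda=\sum_{\mathbf e}q_{\mathbf e}(u)\,a_{\mathbf e},$$
summing over usable labelled edges that avoid $V_{g+1}(u)\setminus V_g(u)$. Since $a_{\mathbf e}\le\eta^{-k}$, the deleted light edges contribute at most $\varepsilon\pi_S(u)$ in $\mathbb E_S$-mean. In the sharp version, a positive crucial term means that $\tilde M$ covers $u$.

In the basic version, let $B$ be the event that $u$ has a crucial owner. In the sharp version, let $B$ be empty. Lemma 3 gives
$$\mathbb P_S(\tilde M\text{ covers }u)\ge(1-3\varepsilon)\Phi(\Lambda)-\varepsilon\pi_S(u),\qquad\text{where }\Phi(\Lambda)=\mathbb E_S\big[1-\mathbf 1_{B^c}e^{-\Lambda}\big]. \tag{5}$$
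It remains to prove $\Phi(\Lambda)\ge\gamma\pi_S(u)$, up to nonnegative errors whose $w$-weighted sum has mean $O(\varepsilon m)$. We will use that $\Phi$ is increasing and $1$-Lipschitz in $L^1$.

**Omitted owners.** Let $d(u)$ be the $\mathbb P_S$-probability that $u$ has an owner, $B$ fails, and the labelled owner is omitted from $\Lambda$. There are five possible causes.

- *Instability.* An edge is unstable for at most $1+k^2$ values of $g$. So $M$ has $O(\varepsilon m)$ unstable edges in expectation.
- *A bad block.* This affects at most $\xi nm$ edges of $M$ in expectation.
- *A rare label.* This affects at most $\eta2^{N_j}nm=\varepsilon m$ edges in expectation.
- *Adjacent blocks in a stable edge.* Each such pair occurs with probability below $\theta$. This affects at most $\Delta\theta nm$ edges in expectation.
- *Meeting $V_{g+1}(u)\setminus V_g(u)$.* The owner does so for at most $k$ values of $g$.

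Each edge owns weight at most one. Hence $\mathbb E\sum_uw(u)d(u)=O(\varepsilon m)$.

**Splitting the intensity.** Fix an order on $X_u$. For $b\in X_u$, let $A_b$ be the event that $b$ is the owner's first block in $X_u$. Let $A_0$ be the event that there is an owner, $B$ fails, and the owner has no block in $X_u$. Split the terms of $\Lambda$ in the same way:
$$\Lambda=L_0+\sum_\alpha a_\alpha L_\alpha,$$
where $\alpha$ ranges over labels of blocks in $X_u$.

Estimate (4) applies to each $L_\alpha$ by stability. It applies to $L_0$ because those edges avoid $V_{g+1}(u)$. The coefficient totals $W_0$ and $W_{(b,s)}$ are at most $\mathbb P_S(A_0)$ and $\mathbb P_S(A_b,\sigma_j(b)=s)$ respectively. Their total shortfall is $d(u)$.

We also need the following inequality, which follows by comparing $s$ with $0.568\pi$:
$$\max\{\pi-s,\ 1-e^{-s}\}\ge0.432\,\pi\qquad(s\ge0,\ 0\le\pi\le1). \tag{6}$$

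**Points with $X_u=\emptyset$.** Put $s=\mathbb P_S(A_0)$. Then $\Phi(\Lambda)\ge\mathbb P_S(B)=\pi_S(u)-s$. Taylor's theorem and (4) also give
$$\Phi(\Lambda)\ge1-e^{-s}-d(u)-2\zeta\pi_S(u).$$
In the basic version, apply (6). In the sharp version, $s=\pi_S(u)$ and $1-e^{-s}\ge(1-1/e)s\ge\rho^\star s$.

**Points with $X_u\ne\emptyset$.** By (1), these points have expected weight at most $n^2m$. We can therefore afford an error of mean $O(\varepsilon/n^2)$ at each, conditionally on $S^{(g)}$.

Let $h_b=\mathbb P_S(A_b\mid\sigma_j(b))$. At most $n/\eta$ labels appear in the splitting, and $\mathbb E_Sa_\alpha=1$. So (4) gives
$$\mathbb E_S\Big(\mathbb P_S(A_0)+\sum_{b\in X_u}h_b-\Lambda\Big)_+\le d(u)+2n\sqrt\zeta/\eta^2. \tag{7}$$

Call the components of $\Gamma_j[X_u]$ *clusters*, and let the first block of each be its root. The graphs $\Gamma_j$ increase, so the clusters change at most $n$ times. Thus they are also the components of $\Gamma_{j+1}[X_u]$, except with probability $n/J$. Points for which $X_u$ contains a bad block have expected weight at most $n^2\xi m$. Discard both exceptional cases. The roots are then scattered.

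We next replace each block's signal by that of its root. If $b$ has root $b_0$, their distance in $\Gamma_j$ is below $n$. Hence both $D_j(b)$ and $D_j(b_0)$ contain $D_{j-1}(b)$ and lie inside $D_{j+1}(b)$.

Imagine running all $J$ steps. Let $\mathcal G_j$ be generated by $(S_{j+1},\sigma_{j-1}(b))$, and let $\mathcal G'_j$ be generated by $(S_{j+1},\sigma_{j+1}(b))$. Then $\mathcal G_j\subseteq\mathcal G'_j\subseteq\mathcal G_{j+2}$. Orthogonality of martingale increments, applied to odd and even $j$ separately, gives
$$\sum_{j=1}^J\mathbb E\Big[\big(\mathbb P(A_b\mid\mathcal G'_j)-\mathbb P(A_b\mid\mathcal G_j)\big)^2\,\Big|\,S^{(g)}\Big]\le2.$$
Both $h_b$ and $\mathbb P_S(A_b\mid\sigma_j(b_0))$ condition on fields between $\mathcal G_j$ and $\mathcal G_j'$. Since $j$ is uniform, making all the replacements costs at most $2n\sqrt{2/J}\le3\varepsilon/n^2$ in mean.

For cluster $\ell$, let $A^\ell$ be the union of its events $A_b$. Let $H_\ell$ be the $\mathbb P_S$-posterior of $A^\ell$ given the root's signal. By (7) and the last bound, it suffices to bound $\Phi(\Lambda^*)$, where
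$$\Lambda^*=\mathbb P_S(A_0)+\sum_\ell H_\ell.$$
The root signals are $\xi$-independent by (I).

In the sharp version, apply Lemma 4 with a constant signal for $A_0$. It gives $\Phi(\Lambda^*)\ge\rho^\star\pi_S(u)-2\xi$.

In the basic version, put $s=\mathbb P_S(A_0)+\sum_\ell\mathbb E_S(1-e^{-H_\ell})$. Approximate independence gives $\Phi(\Lambda^*)\ge1-e^{-s}-\xi$. Using $he^{-h}\le1-e^{-h}$, we also have
$$\Phi(\Lambda^*)\ge\mathbb P_S(B)+\sum_\ell\mathbb E_S\big[\mathbf 1_{A^\ell}(1-e^{-H_\ell})\big]=\pi_S(u)-\mathbb P_S(A_0)-\sum_\ell\mathbb E_S[H_\ell e^{-H_\ell}]\ge\pi_S(u)-s.$$
Apply (6). Substituting in (5) and averaging over $S$ completes the proof. ∎

### A.4 Proofs of Theorems 1 and 2

Theorem 2 follows from the sharp version. Scale so that $f_{\max}=1$, use an optimal oracle that gives every covered point an owner, and note that $m\le r$ and $\sum_{e\ni v}q_e\le1$.

For Theorem 1, fix a small absolute constant $\varepsilon$ with $1/\varepsilon$ an integer. Couple $Y\supseteq Y^1\cup Y^2$, where $Y^1$ and $Y^2$ are independent samples with rates $(1-\varepsilon)p$ and $\varepsilon p$. Let $M$ be optimal in $Y^1$, with every covered point owned. Since $Y^1$ has the law of a thinning of $Y$,
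$$v^*:=\sum_uw(u)\pi(u)\ge(1-\varepsilon)\mathrm{OPT}.$$

**Popular points.** Put $K=k/\varepsilon$. Call $u$ *popular* if $\sum_{e:u\in U_e}q_e>K\pi(u)$.

Query each edge independently with probability $q_e/(kp)$, and let $N$ consist of those queried edges that lie in $Y^2$. Then $N$ contains edges independently with probabilities $\varepsilon q_e/k$. Let $N'$ be the edges of $N$ that meet no other edge of $N$.

A popular point is covered by $N$ with probability at least $1-e^{-\pi(u)}$. Given its first covering edge, that edge lies in $N'$ with probability at least $1-\varepsilon$. So $N'$ covers it with probability at least $0.6\,\pi(u)$.

**Remaining points.** Remove the popular points, and let $s_e$ be the remaining weight of $U_e$. Then $\sum_eq_es_e\le Kv^*$. Ignore edges with $s_e=0$.

Put $R=kK/\varepsilon$, and give $e$ the class $\lfloor\log_Rs_e\rfloor$. Discard a residue class modulo $1/\varepsilon$ whose edges own expected weight at most $\varepsilon v^*$. The other classes form consecutive groups $E_i$. Sizes within a group differ by a factor at most $R^{1/\varepsilon}$, and sizes in different groups differ by a factor at least $R$.

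Apply the basic version independently to each group, using $Y^1\cap E_i$ and the oracle $M\cap E_i$ with its inherited owners. Rescale the group's largest size to one, and use accuracy $\varepsilon/(KR^{1/\varepsilon})$. The errors total at most $(\varepsilon/K)\sum_eq_es_e\le\varepsilon v^*$.

Let $\pi_i(u)$ be the probability that $u$ has an owner in $E_i$. The resulting matchings are independent. Up to the errors above, their union covers $u$ with probability at least
$$1-e^{-0.432\sum_i\pi_i(u)}\ge(1-e^{-0.432})\sum_i\pi_i(u).$$

**Removing conflicts.** Delete each selected edge that meets a selected edge of a heavier group. Do this from the heaviest group down, counting only edges that were retained. A retained edge $e$ meets at most $k$ edges of each lighter group, and their sizes decrease geometrically. It is therefore charged at most $2ks_e/R$. The expected loss is at most $\sum_e4kq_es_e/R\le4\varepsilon v^*$.

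Finally, delete edges that meet $N$, and add $N'$. Since $N$ is independent of the other matchings, each edge is deleted with conditional probability at most $\varepsilon$.

The result is a matching of expected value at least $(1-e^{-0.432}-O(\varepsilon))\mathrm{OPT}$, with an absolute implied constant. As $1-e^{-0.432}>0.3507$, this is at least $0.35\,\mathrm{OPT}$ for small $\varepsilon$. Each edge is queried with probability $O_k(q_e/p)$, which gives the degree bound. ∎

### A.5 Proof of Theorem 3

We prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$. Let $d=1/\varepsilon\ge3$ be an integer.

We use the following standard fact about random regular graphs (Hoory et al., 2006, Section 4.6). There is $\kappa>0$ such that, for all large $r$, some $d$-regular bipartite graph between $r$ *slots* and $r$ *variables* has this property: every set $T$ of at most $\kappa r$ slots has at least $(d-2)|T|$ neighbors.

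Set $p=\min(\kappa/2,\varepsilon^2)$. For a large constant $A\ge\varepsilon^{-3}$, take a code $\mathcal C\subseteq[A]^r$ whose words pairwise agree in at most $\varepsilon^2r/4$ places. Greedy selection gives $|\mathcal C|\ge2^{-r}A^{\varepsilon^2r/4}\ge p^{-2r}$.

**Edges.** There is an edge $(c,s)$ for each codeword $c$ and slot $s$. It contains a vertex representing $s$. It also contains the vertex $(i,\{(s,c_i),(s',a)\})$ for each variable $i$ adjacent to $s$, each other slot $s'$ adjacent to $i$, and each $a\ne c_i$. Thus $k\le1+d^2A$.

A matching uses each slot at most once, and its edges agree on shared variables. Each codeword gives a matching of size $r$.

**Points.** Let $L=A/\varepsilon$. A point consists of a list $(i_t,a_t)_{t\le L}$ of elements of $[r]\times[A]$, together with a number $\omega_c\in[d]$ for every codeword. The weight $w$ is the uniform probability measure.

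Entry $t$ is *on* for a word $y$ if $y_{i_t}=a_t$. The edge $(c,s)$ covers the point if some entry is on for $c$ and, for the first such entry $t$, the slot $s$ is the $\omega_c$th neighbor of $i_t$.

Each edge covers weight at most $1/r$. Each codeword's matching covers weight $1-(1-1/A)^L\ge1-\varepsilon$. With probability $1-o(1)$, some codeword is fully realized. Hence $\mathrm{OPT}\ge1-2\varepsilon$.

**What queries can find.** When a strategy first queries an edge of a codeword, that codeword's outcomes are independent of the past. More than $2pr$ of its edges are realized with probability at most $e^{-pr/3}$. So with $e^{pr/6}$ queries, every touched codeword has at most $2pr$ realized edges, with probability $1-o(1)$.

It therefore suffices to bound the value of any matching $T$ with at most $2pr$ edges per codeword. Extend its assignment of variables to a word $y$. By inclusion–exclusion, fewer than $2/\varepsilon$ codewords agree with $y$ in more than $\varepsilon r$ places. Delete their edges, losing value at most $4p/\varepsilon\le4\varepsilon$.

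**Reduction to an intensity.** Let $T_c$ be the set of slots used with $c$. Given the list, let $z_c$ be the probability that these edges cover the point, and put $W=\sum_cz_c$. Then $\mathbb EW\le1$.

Each variable is the first one on for $c$ with probability at most $1/r$. Writing $N(T_c)$ for the neighborhood of $T_c$, expansion gives
$$\mathbb E\sum_c(z_c-1/d)_+\le\frac1{dr}\sum_c\big(d|T_c|-|N(T_c)|\big)\le\frac2d .$$
The numbers $\omega_c$ are independent. Truncating each $z_c$ at $1/d$ and using $0\le e^{-z}-(1-z)\le z^2$, we obtain
$$f(T)=\mathbb E\Big[1-\prod_c(1-z_c)\Big]\le\mathbb E[1-e^{-W}]+3\varepsilon. \tag{8}$$

**Bounding the intensity.** Let $I$ be the set of entries that are on for $y$. It contains each entry independently with probability $1/A$. An edge $(c,s)\in T$ can cover the point only through an entry $t\in I$.

Given $I$, the entries are independent. For $t\in I$, the variable $i_t$ is adjacent to $s$ with probability $d/r$, and $\omega_c$ then selects $s$ with probability $1/d$. Each earlier entry outside $I$ is on for $c$ with probability at least $(1-\varepsilon)/A$.

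Put $h_t=e^{-(1-\varepsilon)t/A}$. Summing over the at most $r$ edges of $T$,
$$\mathbb E[W\mid I]\le\sum_{t\in I}e^{-(1-\varepsilon)(t-|I\cap[t]|)/A}\le\sum_{t\in I}h_t+\frac{|I|^2}A.$$
The last term has mean at most $2\varepsilon$. Therefore
$$\mathbb Ee^{-W}+2\varepsilon\overset{(a)}\ge\prod_{t\le L}\Big(1-\frac{1-e^{-h_t}}A\Big)\overset{(b)}\ge\exp\Big(-\frac{A}{(A-1)(1-\varepsilon)}\int_0^1\frac{1-e^{-h}}h\,dh\Big)\ge1-\rho^\star-O(\varepsilon).$$
Step (a) is Jensen's inequality given $I$. Step (b) uses $1-x\ge e^{-x/(1-x)}$ and bounds the decreasing sum by an integral. With (8), this gives $f(T)\le\rho^\star+O(\varepsilon)$. ∎
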